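# Sparse + Dense Panel Quantile Regression Without Design Conditions: Near-Minimax Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a panel whose conditional quantiles are the sum of a sparse linear function of many covariates and a latent low-rank matrix. In an $n\times n$ panel, either part alone can be estimated with mean squared error of order $1/n$, up to logarithms, whatever the covariates. For their sum, the known convex estimators reach this rate only under a condition that keeps the covariates away from all low-rank matrices. Without it their guarantee is $n^{-1/2}$, and we show that the $\ell_1$ plus nuclear norm estimator can be this slow. We prove that the condition is unnecessary. For each $\eta>0$ we construct a polynomial-time estimator with error $O(n^{-1+\eta})$ for every design, when the rank and the $\ell_1$ norm of the coefficients are bounded. The covariates may far outnumber the observations, and the errors need no moments. The exponent $-1$ is minimax optimal. The main tool is a new semidefinite penalty built from the singular subspaces of the covariates.

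## 1. Introduction

Stock returns can be explained by firm characteristics or by exposures to common factors (Daniel and Titman, 1997). The two explanations are hard to separate because characteristics are persistent and move together, so some combinations of them look very much like factor structures. A model containing both should remain useful when this happens.

Belloni, Chen, Madrid Padilla and Wang (2023), henceforth BCMW, proposed such a model. The conditional $\tau$-quantile of the return $Y_{i,t}$ is

$$
q_{i,t}=X_{i,t}'\theta+\Pi_{i,t},\qquad i\in[n],\ t\in[T], \tag{1}
$$

where $\theta\in\mathbb R^p$ is sparse and $\Pi$ has rank $r$. Put $N=nT$ and $m=n\wedge T$. Their estimator minimizes

$$
\frac1N\sum_{i,t}\rho_\tau(Y_{i,t}-X_{i,t}'\theta-\Pi_{i,t})+\nu_1\|\theta\|_{1,n,T}+\nu_2\|\Pi\|_* . \tag{2}
$$

Their Theorem 4.2 gives squared error of order $1/m$, up to logarithmic, sparsity and rank factors. It assumes a restricted eigenvalue condition under which no approximately sparse combination of covariates can resemble a low-rank matrix. Their Theorem 4.1 drops this condition, and the rate falls to $m^{-1/2}$.

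Some design condition is needed to identify $\theta$, but none is needed to identify $q$. Each part of (1) is also easy to estimate alone. The lasso has error of order $\|\theta\|_1\sqrt{\log p/N}$ for any normalized design, and nuclear norm penalization has error of order $r/m$. The difficulty with the sum is cancellation: $X\theta$ and $\Pi$ can both be large while their sum is small. Finding such cancellations is an affine rank minimization problem, which is NP-hard in general (Recht, Fazel and Parrilo, 2010). One might therefore expect $m^{-1/2}$ to be the limit for efficient algorithms.

We show that it is not. For every $\eta>0$, a polynomial-time estimator attains

$$
\frac1N\|\hat q-q\|_F^2\ \lesssim\ N^{\eta}\log^{5/4}(pN)\,(r+1)\left(\frac1m+\frac{\|\theta\|_{1,n,T}}{\sqrt N}\right) \tag{3}
$$

with no assumption on $X$. When the rank or the $\ell_1$ norm is bounded, (3) is the minimax rate up to the first two factors. The estimator never finds $\theta$ or $\Pi$. It uses the fact that any part of $\Pi$ which cancels against $X\theta$ must be assembled from leading singular vectors of the covariates, and noise correlates weakly with such matrices.

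**Related Literature.** Nuclear norm methods for panel regression were developed by Moon and Weidner (2018), and for quantiles by Feng (2019), BCMW, and Wang, Su and Zhang (2022). Later work treats weak factors (Armstrong, Weidner and Zeleneev, 2022), nonlinear models (Zeleneev and Zhang, 2025) and high-dimensional confounding (Chen, Ma and Yu, 2026). These papers target the coefficients, and so must assume that the covariates can be distinguished from the factors. General results on sums of structured signals use a spikiness, incoherence or separation condition for the same purpose (Agarwal, Negahban and Wainwright, 2012; Mardani, Mateos and Giannakis, 2013; Gu and Banerjee, 2016). Design-free bounds for the lasso go back to Greenshtein and Ritov (2004). For fixed $p$, one can search over a grid of values of $\theta$. When $p$ grows polynomially, we know of no earlier polynomial-time estimator that improves on the exponent $1/2$ for arbitrary designs, even in Gaussian mean regression.

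Several of our ingredients have precedents.

- Chandrasekaran and Jordan (2013) and d'Orsi, Nasser, Novikov and Steurer (2023) denoise using convex relaxations of small Gaussian width.
- Kelner, Koehler, Meka and Rohatgi (2023) enlarge the feature set to handle ill-conditioned sparse regression.
- Centering a Gram matrix to sharpen bounds for rectangular matrices is a known device (Hopkins, Shi and Steurer, 2015; Cai and Zhang, 2018). We apply it recursively.
- Our decomposition by scales was suggested by real interpolation (Bergh and Löfström, 1976), and cross-fitting goes back to Schick (1986).

**Outline.** Section 2 introduces the setting and the penalty. Section 3 gives the algorithm, and Section 4 states the results. All proofs are in the Supplementary Material. The contribution is theoretical, and we report no numerical experiments.

**Notation.** Let $M=n+T$ and $\ell=\log((p+2)N)$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The sum of the $r$ largest singular values of $V$ is $\|V\|_{(r)}$, so that $\|V\|_{(r)}\le\min\{\sqrt r\|V\|_F,\|V\|_*\}$. The Euclidean norm of a vector is $\|\cdot\|$. The $j$th covariate is the matrix $X_j\in\mathbb R^{n\times T}$, and $X\theta=\sum_j\theta_jX_j$. As in BCMW, $\|\theta\|_{1,n,T}=N^{-1/2}\sum_j|\theta_j|\|X_j\|_F$ and $\rho_\tau(u)=u(\tau-1\{u\le0\})$. For $V\in\mathbb R^{n\times T}$, its symmetric dilation is

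$$
\bar V=\begin{pmatrix}0&V\\V'&0\end{pmatrix}.
$$

All projections are orthogonal. The gauge of a convex set $\mathcal K\ni0$ at $G$ is $\inf\{t>0:G\in t\mathcal K\}$.

## 2. The Estimator and Overview of Rate Results

### 2.1 Basic Setting

We fix $\tau\in(0,1)$, condition on $X$, and treat the quantile matrix $q$ as a parameter. Let $\epsilon_{i,t}=Y_{i,t}-q_{i,t}$.

**Assumption 1.**

(i) The $\epsilon_{i,t}$ are independent, and $\mathbb P(\epsilon_{i,t}\le0)=\tau$.

(ii) Each $\epsilon_{i,t}$ has a density of at least $\underline f>0$ on $[-L,L]$.

(iii) $\|q\|_\infty\le B$ for a known constant $B$.

The error laws may differ across cells. Part (iii) is also used in Theorem 4.4 of BCMW. It bounds only the sum $X\theta+\Pi$, and not the two summands. Corollary 4.2 below allows temporal dependence.

### 2.2 Estimator

Fix $\eta\in(0,1)$ and set

$$
D=\lceil2/\eta\rceil,\qquad \omega=\max\{4,\sqrt\ell,M^{1/(2D)}\},\qquad \mu_d=\omega^{-d},\qquad k_d=\mu_d^{-2}.
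$$

In particular $\mu_D\le M^{-1/2}$ and $k_1\ge\ell$.

A *dictionary* $\mathcal D$ is a list of at most $p+1$ nonzero matrices $Z_j\in\mathbb R^{n\times T}$. Let $S_j=\bar Z_j/\|\bar Z_j\|_F$. For $d\in[D]$, let $P_{j,d}$ project onto the eigenvectors of $S_j$ whose eigenvalues have modulus in $(\mu_d,\mu_{d-1}]$. Since $\|S_j\|_F=1$, the rank of $P_{j,d}$ is at most $k_d$.

We define nested sets of symmetric $M\times M$ matrices. The first is

$$
\mathcal C_1=\{G:\ \|G\|_2\le M\omega,\ \ \|P_{j,1}GP_{l,1}\|_2\le\mu_1^{-1}\text{ for all }j,l\}.
$$

For $2\le d\le D$, the set $\mathcal C_d$ consists of those $G\in\mathcal C_{d-1}$ for which

$$
\|P_{j,d}GP_{l,e}\|_2\le\mu_d^{-1}\qquad\text{for all }j,l\text{ and all }e\le d, \tag{4}
$$

$$
\text{for each }j\text{ there is }H_j\in\mathcal C_{d-1}\text{ with}\quad GP_{j,d}G\preceq\mu_d^{-2}I+\mu_d^{-1}H_j . \tag{5}
$$

These constraints record properties of a noise matrix. By (4), its restriction to subspaces of dimension $k$ has norm about $\sqrt k$. By (5), the Gram matrix of $k$ of its columns is about $kI$ plus $\sqrt k$ times a matrix that again behaves like noise.

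By Schur complements, (5) is a linear matrix inequality in $(G,H_j)$. Hence each $\mathcal C_d$ is compact, convex and symmetric about zero, and contains a neighborhood of zero. Our penalty is the norm

$$
\|V\|_{\mathcal D}=\max_{G\in\mathcal G}\langle G,V\rangle,\qquad
\mathcal G=\Big\{G:\ \|G\|_2\le\sqrt M,\ \max_j|\langle\bar G,S_j\rangle|\le\omega,\ \bar G\in\mathcal C_D\Big\}.
$$

Its dual norm $\|\cdot\|_{\mathcal D}^*$ is the gauge of $\mathcal G$. Note that $\|V\|_{\mathcal D}\le\sqrt M\|V\|_*$. Without the last constraint in $\mathcal G$, we would recover an $\ell_1$ plus nuclear norm penalty as in (2).

The estimator is built from the following step. Let $\tilde q$ be a pilot estimate. Form $\mathcal D$ from $X_1,\dots,X_p$ and from $\tilde q$ itself, omitting zero matrices. The *refinement of $\tilde q$ on a set of cells $I$* is a solution of

$$
\min_{\|u\|_\infty\le B}\ \sum_{(i,t)\in I}\rho_\tau(Y_{i,t}-u_{i,t})+\nu\|u-\tilde q\|_{\mathcal D}. \tag{6}
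$$

It suffices to solve (6) to additive accuracy $B$. Adding $\tilde q$ to the dictionary ensures that $q-\tilde q$ is again of the form sparse plus low rank, although $\tilde q$ need not be.

### 2.3 Summary of results

- The estimator satisfies (3) for every design. It adapts to the rank, to the $\ell_1$ norm, and to departures from exact low rank (Theorem 4.1).
- The proof rests on a bound for $\|X\theta+\Pi\|_{\mathcal D}$ that remains valid when the two terms cancel (Theorem 4.3).
- No estimator improves on $r/m+\|\theta\|_{1,n,T}/\sqrt N$ uniformly over designs (Proposition 4.4).
- The estimator (2) can have error of order $m^{-1/2}$ with one covariate and one factor (Proposition 4.5).

## 3. Cross-Fitted Latent Panel Quantile Regression

Let $K=\lceil\log_2(1/\eta)\rceil$. Give each cell an independent uniform label in $\{0,1\}^K$. For a binary word $w$ of length at most $K$, let $I_w$ be the set of cells whose label begins with $w$.

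1. For each word $w$ of length $K$, set $\hat q_w=0$.
2. For each shorter word $w$, in decreasing order of length, compute the refinement $u_0$ of $\hat q_{w0}$ on $I_{w1}$ and the refinement $u_1$ of $\hat q_{w1}$ on $I_{w0}$. Let $\hat q_w$ equal $u_1$ on $I_{w0}$ and $u_0$ on all other cells.
3. Return $\hat q=\hat q_\emptyset$.

The algorithm solves fewer than $2^{K+1}\le4/\eta$ problems of the form (6). Unrolling the recursion describes $\mathcal G$ by $O_\eta((p+2)^{D+1})$ linear matrix inequalities of order at most $2M$. All auxiliary variables are polynomially bounded, and the origin is strictly feasible. By conic duality, (6) is therefore a semidefinite program of polynomial size. For fixed $\eta$, the running time is polynomial in the size of the input.

## 4. Theory

### 4.1 Estimating the quantiles

**Theorem 4.1.** *Fix $\eta\in(0,1)$. There is $\nu_0$, depending only on $\eta$, such that the following holds for every $\nu\ge\nu_0$. Under Assumption 1, for every $n,T,p$ and every design $X$, with probability at least $1-C/N$,*

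$$
\frac1N\|\hat q-q\|_F^2\le C\inf\left\{N^\eta\ell^{5/4}(r+1)\left(\frac1m+\frac{\|\theta\|_{1,n,T}}{\sqrt N}\right)+\frac{\|\xi\|_*}{\sqrt{Nm}}\right\}. \tag{7}
$$

*The infimum is over all decompositions $q=X\theta+\Pi+\xi$, with $r=\operatorname{rank}(\Pi)$. The constant $C$ depends only on $(\eta,\nu,B,\underline f,L)$.*

Taking $\xi=0$ gives (3). Suppose that $r$ is bounded, that $\theta$ has $s$ bounded nonzero coefficients, and that the covariates are standardized. The rate is then $m^{-1}+sN^{-1/2}$, up to the factor $N^\eta\ell^{5/4}$. Apart from that factor, this is at least as fast as Theorem 4.2 of BCMW, and it needs no eigenvalue or nonlinearity condition.

Taking $\theta=0$ covers the nearly low-rank regime of their Theorem 4.4. They use different tuning parameters in the two regimes, whereas (7) holds for a single estimator.

**Corollary 4.2.** *Replace independence in Assumption 1(i) by independence across $i$ and $\beta$-mixing over $t$, with coefficients at most $\beta(\cdot)$. For an integer $c\le T$, apply the estimator separately to the $c$ subpanels defined by the residue of $t$ modulo $c$. Then (7) holds with $C$ replaced by $Cc$, with probability at least $1-Cc^2/N-N\beta(c)$.*

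Geometric mixing thus costs one logarithmic factor.

### 4.2 Properties of the penalty

**Theorem 4.3.** *There is $C_*$, depending only on $D$, such that the following holds for every dictionary.*

*(i) If $V=\sum_jc_jZ_j+\Pi$ and $\operatorname{rank}(\Pi)\le r$, then*

$$
\|V\|_{\mathcal D}\le C_*\Big\{\sqrt M\,\|V\|_{(r)}+(r+1)\,\omega^{5/2}\sum_j|c_j|\|Z_j\|_F\Big\}.
$$

*(ii) If $\ell\le M$ and $\zeta$ is an $n\times T$ matrix of independent random signs, then $\|\zeta\|_{\mathcal D}^*$ has $L^{k_1}$ norm at most $C_*$.*

The triangle inequality would give (i) with $\|\Pi\|_*$ in place of $\|V\|_{(r)}$. That leads to the rate $m^{-1/2}$. The point of (i) is that the size of $\Pi$ does not appear. Part (ii) shows that noise does not correlate with the unit ball of the penalty by more than a constant. Neither part involves the quantile loss.

### 4.3 Lower bounds

**Proposition 4.4.** *Let the errors be independent unit-variance normal variables with $\tau$-quantile zero. Let $1\le r\le m$, $N^{-1/2}\le b\le N^{1/2}$ and $p\ge b\sqrt N$. There is a design for which*

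$$
\inf_{\hat q}\sup_q\ \frac1N\mathbb E\|\hat q-q\|_F^2\ge c\left(\frac rm+\frac b{\sqrt N}\right).
$$

*Here $c>0$ is absolute. The supremum is over $q=X\theta+\Pi$ with $\|q\|_\infty\le1$, $\operatorname{rank}(\Pi)\le r$ and $\|\theta\|_{1,n,T}\le b$.*

**Proposition 4.5.** *Let $n=T$ be a power of two, let $\tau=1/2$, and let the errors be independent standard normal. There is a model (1) with $p=r=1$, $\theta=1$, $\|X\|_\infty\le2$, $\|\Pi\|_\infty=1$ and $\|q\|_\infty\le1$ that has the following property. With probability tending to one, for all $\nu_1\ge0$ and all $\nu_2\ge C_1\sqrt n/N$, every minimizer of (2) satisfies*

$$
\frac1N\|X\hat\theta+\hat\Pi-q\|_F^2\ge\frac1{9\sqrt n}.
$$

*The constant $C_1$ is absolute. The conclusion also holds if the fitted quantiles are constrained to $[-B,B]$.*

This range of $\nu_2$ corresponds to the tuning prescribed by BCMW. In the same example, Theorem 4.1 gives error $n^{-1+2\eta}$ up to logarithms.

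**Remark.** Two gaps remain between (3) and Proposition 4.4. The first is the factor $N^\eta\ell^{5/4}$, where reducing $\eta$ increases the degree of the running time. The second is that the rank multiplies $\|\theta\|_{1,n,T}$, which matters only when both grow. We do not know whether either gap can be closed in polynomial time.

---

# Supplementary Material

We use the following standard results.

**(F1)** If $f$ is a polynomial in a standard Gaussian vector and $h\ge2$, then $\|f-\mathbb Ef\|_{L^h}\le C\sqrt h\,\big\|\|\nabla f\|\big\|_{L^h}$ for an absolute $C$ (Pisier, 1986).

**(F2)** Let $\phi_c$ be independent random 1-Lipschitz functions with $\phi_c(0)=0$, and let $\zeta_c$ be independent random signs. For a bounded set $\mathcal A$ and $h\ge1$,

$$
\Big\|\sup_{v\in\mathcal A}\Big|\sum_c\{\phi_c(v_c)-\mathbb E\phi_c(v_c)\}\Big|\Big\|_{L^h}\le4\Big\|\sup_{v\in\mathcal A}|\langle\zeta,v\rangle|\Big\|_{L^h}.
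$$

This is symmetrization followed by Theorem 4.12 of Ledoux and Talagrand (1991).

**(F3)** The sphere in $\mathbb R^k$ has a net of at most $9^k$ points on which $\|H\|_2\le2\max_x|x'Hx|$ for every symmetric $H$. An $n\times T$ matrix with independent centered entries of bounded sub-Gaussian norm has spectral norm at most $C(\sqrt M+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Section 4.4).

## S1. Proof of Theorem 4.3

### S1.1 Auxiliary lemmas for the proof of Theorem 4.3

Let $\mathcal U_e\subset\mathbb R^M$ be the convex hull of the Euclidean unit balls of the ranges of the $P_{j,e}$, taken over all $j$. For $a,d\in[D]$ define

$$
\mathcal B_d=\Big\{v=\sum_{e\le d}v_e:\ v_e\in\sqrt{\mu_e}\,\mathcal U_e,\ \|v\|\le\sqrt{\mu_d}\Big\},
$$

$$
\mathcal V_a=\Big\{v=\sum_{e\le D}v_e:\ v_e\in\beta_{a,e}\,\mathcal U_e,\ \|v\|\le\sqrt{\mu_a}\Big\},\qquad
\beta_{a,e}=\min\Big\{\sqrt{\mu_e},\frac{\mu_e}{\sqrt{\mu_a}}\Big\}.
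$$

Our first lemma shows that the constraints control bilinear forms on these sets.

**Lemma S1.** *If $G\in\mathcal C_D$, $a\in[D]$ and $x,y\in\mathcal V_a$, then $|x'Gy|\le21D^2\sqrt\omega$.*

*Proof.* Put $\kappa_d=(\sqrt\omega+d)^2-\omega$. We first show by induction that

$$
|x'Gy|\le\kappa_d\qquad\text{for all }G\in\mathcal C_d\text{ and }x,y\in\mathcal B_d. \tag{S1}
$$

For $d=1$ the left side is at most $\mu_1\mu_1^{-1}=1$.

For $d\ge2$, write $x=x^-+x_d$, where $x^-=\sum_{e<d}x_e$. Since $\omega\ge4$, we have $\|x^-\|\le2\sqrt{\mu_d}\le\sqrt{\mu_{d-1}}$, so $x^-\in\mathcal B_{d-1}$. Split $y$ in the same way. By induction, $|(x^-)'Gy^-|\le\kappa_{d-1}$. By (4), $|x_d'Gy_d|\le1$.

For the cross terms, use (5) and apply the induction hypothesis to $H_j$:

$$
\|P_{j,d}Gx^-\|^2\le\mu_d^{-2}\mu_{d-1}+\mu_d^{-1}\kappa_{d-1}=\frac{\omega+\kappa_{d-1}}{\mu_d}.
$$

Hence $|y_d'Gx^-|\le\sqrt{\omega+\kappa_{d-1}}$, and the same bound holds for $|x_d'Gy^-|$. The four bounds sum to $\kappa_d$, which proves (S1).

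Now let $x,y\in\mathcal V_a$, and write $x=x^-+\sum_{e>a}x_e$ with $x^-=\sum_{e\le a}x_e$. The second sum has norm at most $\sum_{e>a}\mu_e/\sqrt{\mu_a}\le\sqrt{\mu_a}$. Thus $x^-\in2\mathcal B_a$, and likewise $y^-\in2\mathcal B_a$. By (S1),

$$
|(x^-)'Gy^-|\le4\kappa_a\le12D^2\sqrt\omega .
$$

For $e>a$, the matrices $H_j$ in (5) lie in $\mathcal C_{e-1}\subset\mathcal C_a$. Therefore

$$
\|P_{j,e}Gx^-\|^2\le4\big(\mu_e^{-2}\mu_a+\mu_e^{-1}\kappa_a\big)\le4\mu_e^{-2}\mu_a\Big(1+\frac{\kappa_a}{\omega}\Big)\le4\mu_e^{-2}\mu_a(1+D)^2 .
$$

This gives $|y_e'Gx^-|\le2(1+D)$, and symmetrically $|x_e'Gy^-|\le2(1+D)$. Finally, for $e,e'>a$, condition (4) gives

$$
|x_e'Gy_{e'}|\le\frac{\mu_e\mu_{e'}}{\mu_a\min\{\mu_e,\mu_{e'}\}}\le1 .
$$

The total is at most $12D^2\sqrt\omega+4D(1+D)+D^2\le21D^2\sqrt\omega$. ∎

The next two lemmas show that Gaussian noise satisfies the constraints. Let $\Gamma$ be an $n\times T$ standard Gaussian matrix. Consider a symmetric $M\times M$ matrix $H$ whose entries are mean-zero polynomials in $\Gamma$. For a nonrandom projection $E$, let

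$$
\Lambda_E(H)=\sup_{\|U\|_F\le1}\|E(\partial_UH)E\|_2,
$$

where $\partial_U$ is the derivative with respect to $\Gamma$ in direction $U$. Call $H$ *$(d,c)$-regular* if $\|\Lambda_E(H)\|_{L^{4k_d}}\le c$ for every $E$ of rank at most $4k_d$. This property implies $(d',c)$-regularity for all $d'\le d$. The matrix $\bar\Gamma$ is $(D,1)$-regular.

**Lemma S2.** *There is an absolute constant $C_0$ such that every $(d,c)$-regular $H$ with $d\ge1$ has the following properties.*

*(a) For every $E$ of rank at most $4k_d$, $\big\|\|EHE\|_2\big\|_{L^{4k_d}}\le C_0c/\mu_d$.*

*(b) Let $d\ge2$ and let $P$ be a projection of rank at most $k_d$. Then $\mathbb E[HPH]\preceq C_0^2c^2\mu_d^{-2}I$, and the matrix $H^+=\mu_d(HPH-\mathbb E[HPH])$ is $(d-1,2C_0c^2)$-regular.*

*Proof.* (a) For a unit vector $x$ in the range of $E$, the gradient of $x'Hx$ has norm at most $\Lambda_E(H)$. By (F1), $\|x'Hx\|_{L^{4k_d}}\le2Cc\sqrt{k_d}$. The net in (F3) has at most $9^{4k_d}$ points, so maximizing over it multiplies the $L^{4k_d}$ norm by at most 9.

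(b) For a unit vector $x$, apply (a) to the projection $E$ onto the span of $x$ and the range of $P$. This gives

$$
x'\mathbb E[HPH]x=\mathbb E\|PHx\|^2\le\mathbb E\|EHE\|_2^2\le C_0^2c^2\mu_d^{-2}.
$$

Next let $E$ have rank at most $4k_{d-1}$, and let $\tilde E$ project onto the sum of the ranges of $E$ and $P$. The rank of $\tilde E$ is at most $4k_{d-1}+k_d\le4k_d$. By the product rule,

$$
\Lambda_E(H^+)\le2\mu_d\,\Lambda_{\tilde E}(H)\,\|\tilde EH\tilde E\|_2 .
$$

By Cauchy–Schwarz and (a), the right side has $L^{2k_d}$ norm at most $2C_0c^2$. Since $4k_{d-1}\le2k_d$, the claim follows. ∎

**Lemma S3.** *Let $g_d$ be the gauge of $\mathcal C_d$. If $H$ is $(d,c)$-regular and $d\in[D]$, then $\|g_d(H)\|_{L^{k_1}}$ is bounded by a constant depending only on $D$ and $c$.*

*Proof.* The maximum of $J$ random variables has $L^{k_1}$ norm at most $J^{1/k_1}$ times the largest individual norm. Below, $J\le4D(p+1)^2$ and $k_1\ge\log(p+2)$, so this factor is bounded in terms of $D$.

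Let $d=1$. Lemma S2(a) bounds the $L^{k_1}$ norm of each $\mu_1\|P_{j,1}HP_{l,1}\|_2$ by $C_0c$. It also bounds the $L^{k_1}$ norm of each entry of $H$ by $C_0c\omega$. By Minkowski's inequality, $\|H\|_F/(M\omega)$ has $L^{k_1}$ norm at most $C_0c$. This settles the case $d=1$.

Let $d\ge2$, and let $H_j^+$ be the matrix from Lemma S2(b) with $P=P_{j,d}$. We claim that

$$
g_d(H)\le\max\Big\{g_{d-1}(H),\ \mu_d\max_{j,l,\,e\le d}\|P_{j,d}HP_{l,e}\|_2,\ C_0c,\ \max_jg_{d-1}(H_j^+)^{1/2}\Big\}.
$$

Indeed, suppose $t$ exceeds the right side. Then $H/t$ lies in $\mathcal C_{d-1}$ and satisfies (4). Moreover, $H_j^+/t^2\in\mathcal C_{d-1}$ and

$$
\frac{HP_{j,d}H}{t^2}=\frac{\mathbb E[HP_{j,d}H]}{t^2}+\frac{H_j^+}{\mu_dt^2}\preceq\mu_d^{-2}I+\mu_d^{-1}\frac{H_j^+}{t^2},
$$

which is (5). In the claimed bound, the second term is controlled by Lemma S2(a). The first and last terms are controlled by the induction hypothesis and Lemma S2(b). ∎

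### S1.2 Proof of Theorem 4.3

**Part (ii).** The dual norm of $\Gamma$ is the largest of

$$
\frac{\|\Gamma\|_2}{\sqrt M},\qquad\max_j\frac{|\langle\bar\Gamma,S_j\rangle|}{\omega},\qquad g_D(\bar\Gamma).
$$

Each has bounded $L^{k_1}$ norm. For the first, use (F3) and $k_1\le16M$. For the second, note that $\langle\bar\Gamma,S_j\rangle\sim N(0,2)$ and $k_1=\omega^2\ge\ell$. For the third, use Lemma S3.

Take $\zeta=\operatorname{sign}(\Gamma)$. Jensen's inequality gives $\sqrt{2/\pi}\,\|\zeta\|_{\mathcal D}^*\le\mathbb E[\|\Gamma\|_{\mathcal D}^*\mid\zeta]$, which proves (ii).

**Part (i).** Write $\bar V=A+\bar\Pi$, where $A=\sum_ja_jS_j$ and

$$
b:=\sum_j|a_j|=\sqrt2\sum_j|c_j|\|Z_j\|_F .
$$

If $b=0$, the claim follows from $\|V\|_{\mathcal D}\le\sqrt M\|V\|_*$. Otherwise let $\pi_j=|a_j|/b$, and fix $G\in\mathcal G$. We have $2\langle G,V\rangle=\langle\bar G,A\rangle+\langle\bar G,\bar\Pi\rangle$ and $|\langle\bar G,A\rangle|\le b\omega$. It remains to bound $\langle\bar G,\bar\Pi\rangle$.

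*Step 1: a matrix that dominates the sparse part.* Define

$$
A_e=\sum_ja_jS_jP_{j,e},\qquad A^\circ=\sum_{e\le D}A_e,\qquad \Sigma_e=\mu_e\sum_j\pi_jP_{j,e},\qquad \Sigma=\sum_{e\le D}\Sigma_e .
$$

Then $0\preceq\Sigma\preceq I$ and $\|A-A^\circ\|_2\le b\mu_D\le b/\sqrt M$. Put $|z|_\Sigma=\sqrt{z'\Sigma z}$. Since $\|S_jP_{j,e}\|_2\le\omega\mu_e$, the Cauchy–Schwarz inequality gives

$$
|z'A^\circ x|\le b\omega\,|z|_\Sigma|x|_\Sigma\qquad\text{for all }x,z. \tag{S2}
$$

We also have $\sum_j\pi_j\|P_{j,e}z\|\le\min\{\|z\|,|z|_\Sigma/\sqrt{\mu_e}\}$. Setting $[z]_a=\max\{|z|_\Sigma,\sqrt{\mu_a}\|z\|\}$, we obtain

$$
\Sigma_ez\in[z]_a\,\beta_{a,e}\,\mathcal U_e,\qquad A_ez\in b\omega\,[z]_a\,\beta_{a,e}\,\mathcal U_e . \tag{S3}
$$

*Step 2: splitting $\bar\Pi$ into blocks.* For $a\in[D]$, let $R_a$ be the spectral projection of $\Sigma$ for $(\mu_a,\mu_{a-1}]$. Let $R_{D+1}$ be the spectral projection for $[0,\mu_D]$. Write $R_{\ge c}=\sum_{a\ge c}R_a$ and $R_{<c}=I-R_{\ge c}$. Since $\bar G$ and $\bar\Pi$ are symmetric,

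$$
\langle\bar G,\bar\Pi\rangle=\sum_{a\le D}\ \sum_{c\in\{a,a+1\}}\langle\bar G,R_a\bar\Pi R_{\ge c}\rangle+\langle\bar G,R_{D+1}\bar\Pi R_{\ge D+1}\rangle .
$$

Fix one of these $2D+1$ blocks, and let $F$ project onto its column space. Then $F$ has rank at most $2r$, and its range lies in that of $R_a$. The block equals

$$
F\bar\Pi R_{\ge c}=F\{\bar V-(A-A^\circ)\}R_{\ge c}-FA^\circ R_{\ge c}.
$$

The first term on the right has nuclear norm at most $2\|V\|_{(r)}+2rb/\sqrt M$. Its inner product with $\bar G$ is therefore at most $2\sqrt M\|V\|_{(r)}+2rb$ in absolute value.

If $a=D+1$, then (S2) gives $\|FA^\circ R_{\ge c}\|_2\le b\omega\mu_D$. The second term then contributes at most $2rb\omega$.

If $a\le D$, choose an orthonormal basis of the range of $F$. Then $\langle\bar G,FA^\circ R_{\ge c}\rangle$ is a sum of at most $2r$ terms $x'\bar Gy$. In each term, $x$ is a unit vector in the range of $R_a$, and $y=R_{\ge c}A^\circ x$.

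*Step 3: locating $x$ and $y$.* Below, $\Sigma$ is inverted only on the range of $R_{<a+1}$, where its eigenvalues exceed $\mu_a$.

Write $x=\Sigma z_0$ with $z_0=\Sigma^{-1}x$. Then $[z_0]_a\le\mu_a^{-1/2}$. By (S3) and $\|x\|=1$,

$$
x\in\mu_a^{-1/2}\,\mathcal V_a .
$$

Next write $y=A^\circ x-\Sigma z$ with $z=\Sigma^{-1}R_{<c}A^\circ x$. We have $[x]_a\le\sqrt{\omega\mu_a}$. By (S2),

$$
|z|_\Sigma^2=z'A^\circ x\le b\omega\,|z|_\Sigma\sqrt{\omega\mu_a}.
$$

Since $\sqrt{\mu_a}\|z\|\le|z|_\Sigma$, this gives $[z]_a\le b\omega^{3/2}\sqrt{\mu_a}$. By (S3), $y=\sum_ey_e$ with

$$
y_e=A_ex-\Sigma_ez\in2b\omega^{3/2}\sqrt{\mu_a}\,\beta_{a,e}\,\mathcal U_e .
$$

Both $x$ and $y$ lie in the range of $R_{\ge a}$, where $\Sigma\preceq\mu_{a-1}I$. Hence (S2) also gives

$$
\|y\|^2=y'A^\circ x\le b\omega\mu_{a-1}\|y\|,\qquad\text{so}\qquad\|y\|\le b\omega^2\mu_a .
$$

As $2\omega^{3/2}\le\omega^2$, we conclude that

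$$
y\in b\omega^2\sqrt{\mu_a}\,\mathcal V_a .
$$

Lemma S1 now yields $|x'\bar Gy|\le21D^2b\omega^{5/2}$. Summing over the basis vectors and the blocks proves (i). ∎

## S2. Proof of Theorem 4.1

Dividing $Y$ by $B$, we may assume $B=1$. We may also assume $\ell\le M$, since otherwise (7) holds trivially with $C\ge4$. Set $\nu_0=8e^2C_*$ and $\gamma=\frac12\underline f\min\{1,L/2\}$. Assumption 1 implies, for $|v|\le2$,

$$
\mathbb E[\rho_\tau(\epsilon_{i,t}-v)-\rho_\tau(\epsilon_{i,t})]=\int_0^v\{\mathbb P(\epsilon_{i,t}\le z)-\tau\}\,dz\ge\gamma v^2 . \tag{S4}
$$

### S2.1 Auxiliary lemma for the proof of Theorem 4.1

**Lemma S4.** *Fix a pilot $\tilde q$ and a set of cells $J$. Let $I$ contain each cell of $J$ independently with probability $\pi$, independently of the responses. With probability at least $1-C/N$, the refinement $u$ of $\tilde q$ on $I$ satisfies*

$$
\gamma\pi\sum_{(i,t)\in J}(u_{i,t}-q_{i,t})^2\le2\nu\|q-\tilde q\|_{\mathcal D}+\nu+1 .
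$$

*Proof.* For a cell $c$, let $\phi_c(v)=1\{c\in I\}\{\rho_\tau(\epsilon_c-v)-\rho_\tau(\epsilon_c)\}$. Define

$$
W(\Delta)=\sum_c\{\phi_c(\Delta_c)-\mathbb E\phi_c(\Delta_c)\}.
$$

By (F2) and Theorem 4.3(ii), the supremum of $|W|$ over $\|\Delta\|_{\mathcal D}\le R$ has $L^{k_1}$ norm at most $4C_*R$. By Markov's inequality, it exceeds $4e^2C_*R$ with probability at most $e^{-2k_1}\le N^{-2}$.

If $\|\Delta\|_\infty\le2$, then $\|\Delta\|_{\mathcal D}\le\sqrt{Mm}\|\Delta\|_F\le3N$. Take a union bound over the powers of two $R\in[1,6N]$. With probability at least $1-C/N$,

$$
|W(\Delta)|\le\nu(\|\Delta\|_{\mathcal D}+1)\qquad\text{whenever }\|\Delta\|_\infty\le2 .
$$

Let $\Delta=u-q$. Since $q$ is feasible in (6), near-optimality of $u$ and the triangle inequality give

$$
\sum_c\phi_c(\Delta_c)\le\nu\|q-\tilde q\|_{\mathcal D}-\nu\|u-\tilde q\|_{\mathcal D}+1\le2\nu\|q-\tilde q\|_{\mathcal D}-\nu\|\Delta\|_{\mathcal D}+1 .
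$$

By (S4), the left side is at least $\gamma\pi\sum_{c\in J}\Delta_c^2-\nu(\|\Delta\|_{\mathcal D}+1)$. The lemma follows. ∎

### S2.2 Proof of Theorem 4.1

By induction, $\hat q_w$ depends only on $X$, the set $I_w$, and the labels and responses of the cells in $I_w$.

Condition on this information for the word $w0$. The pilot $\hat q_{w0}$ and its dictionary are then fixed. The responses outside $I_{w0}$ keep their original joint law. Each cell outside $I_{w0}$ belongs to $I_{w1}$ independently, with a common probability $\pi\ge2^{-K}$. Thus Lemma S4 applies to $u_0$ with $J=I_{w0}^c$. In the same way, it applies to $u_1$ with $J=I_{w1}^c$, which contains $I_{w0}$.

With probability at least $1-C/N$, the lemma holds for all refinements. We work on this event. Fix any decomposition $q=X\theta+\Pi+\xi$.

For a pilot $\tilde q$, apply Theorem 4.3(i) to

$$
V=q-\tilde q-\xi=(X\theta-\tilde q)+\Pi .
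$$

We have $\|\tilde q\|_F\le\sqrt N$ and $\|V\|_{(r)}\le\sqrt r\|q-\tilde q\|_F+\|\xi\|_*$. Using also $\|\xi\|_{\mathcal D}\le\sqrt M\|\xi\|_*$, we obtain

$$
\|q-\tilde q\|_{\mathcal D}\le C\big(\sqrt{rM}\,\|q-\tilde q\|_F+\Phi\big),
$$

where

$$
\Phi=(r+1)\,\omega^{5/2}\sqrt N\,(1+\|\theta\|_{1,n,T})+\sqrt M\|\xi\|_* .
$$

Let $x_k$ be the maximum of $\|\hat q_w-q\|_F^2$ over words of length $K-k$. Then $x_0\le N$. Adding the bounds for $u_0$ and $u_1$ gives

$$
x_{k+1}\le\alpha\sqrt{x_k}+\Phi',\qquad\alpha=C\sqrt{(r+1)M}\ge1,\qquad\Phi'=C\Phi .
$$

We claim that

$$
x_k\le y_k:=4\max\{\Phi',\ \alpha^2N^{2^{-k}}\}.
$$

This holds for $k=0$. If it holds for $k$, then

$$
x_{k+1}\le\max\{2\alpha\sqrt{\Phi'},\ 2\alpha^2N^{2^{-k-1}}\}+\Phi'\le\tfrac12y_{k+1}+\tfrac14y_{k+1},
$$

so it holds for $k+1$.

Take $k=K$ and divide by $N$. Now (7) follows from the bounds

$$
2^{-K}\le\eta,\qquad\omega^{5/2}\le CN^\eta\ell^{5/4},\qquad\frac MN\le\frac2m,\qquad\frac1{\sqrt N}\le\frac1m .
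$$

The event did not depend on the decomposition, so the bound holds for the infimum. ∎

## S3. Proof of Corollary 4.2

Consider a subpanel with $N'$ cells, so that $N'\ge N/(2c)$. Within each unit, its errors are at least $c$ periods apart. By Berbee's (1979) coupling lemma, their joint law is within total variation distance $N'\beta(c)$ of the product of the marginals. Theorem 4.1 therefore holds on the subpanel except with probability $C/N'+N'\beta(c)$.

Restricting to a subpanel does not increase $M$, $\operatorname{rank}(\Pi)$, $\|X_j\|_F$ or $\|\xi\|_*$. The total squared error on each subpanel is thus at most a constant times $N$ times the right side of (7). Summing over the $c$ subpanels proves the claim. ∎

## S4. Proofs of the Lower Bounds

### S4.1 Proof of Proposition 4.4

Suppose that the class contains every matrix with arbitrary signs on $k$ specified cells and zeros elsewhere. Put independent uniform priors on the signs. Each sign is observed once with unit Gaussian noise, so the Bayes risk is at least $ck/N$.

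Let $X_j$ equal $\sqrt N$ in the $j$th cell and zero elsewhere, for $j\le\lfloor b\sqrt N\rfloor$. The remaining covariates are arbitrary. Taking $\Pi=0$ and $\theta_j=\pm N^{-1/2}$ on these coordinates gives $k=\lfloor b\sqrt N\rfloor$. Taking $\theta=0$ and $\Pi$ supported on $r$ rows, or on $r$ columns if $n>T$, gives $k=r(n\vee T)=rN/m$. The larger of the two bounds proves the claim. ∎

### S4.2 Proof of Proposition 4.5

Let $n\ge4$, and let $J$ be the all-ones matrix. Let $S$ be the Kronecker product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $n/2$. Then $S$ has entries $\pm1$, $\langle S,J\rangle=0$ and $\|S\|_2=\sqrt{2n}$. With $w=n^{-1/4}$, set

$$
X=J+wS,\qquad\theta=1,\qquad\Pi=-J,\qquad\text{so that}\quad q=wS .
$$

Write $\check q=X\hat\theta+\hat\Pi$. Suppose, for a contradiction, that $\|\check q-q\|_F\le wn/3$.

The matrix $Q=S-wJ$ satisfies

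$$
\langle Q,X\rangle=0,\qquad\langle Q,q\rangle=wn^2,\qquad\|Q\|_F\le\sqrt2\,n,\qquad\|Q\|_2\le2wn .
$$

Hence $\langle Q,\hat\Pi\rangle=\langle Q,\check q\rangle\ge wn^2/2$, and so $\|\hat\Pi\|_*\ge n/4$. Since $\|X\|_F\ge n$ and $\|\check q\|_F\le4wn/3$, we also have

$$
n|\hat\theta|\le\|\check q\|_F+\|\hat\Pi\|_*\le7\|\hat\Pi\|_* .
$$

Let $\Psi=\frac12\operatorname{sign}(Y)$. Then $\mathbb E\Psi=\kappa S$ with $0\le\kappa\le w/2$, so

$$
\langle\mathbb E\Psi,\check q\rangle\le w^2n^2=n^{3/2}\le4\sqrt n\,\|\hat\Pi\|_* .
$$

Put $\Xi=\Psi-\mathbb E\Psi$. By (F3) and Chebyshev's inequality, with probability tending to one, $\|\Xi\|_2\le C\sqrt n$ and $|\langle\Xi,X\rangle|\le n^{3/2}$. On this event,

$$
\langle\Xi,\check q\rangle\le(C+7)\sqrt n\,\|\hat\Pi\|_* .
$$

Now compare the objective (2) at $(\hat\theta,\hat\Pi)$ with its value at $(0,0)$, which is feasible with or without the constraint. By convexity of $\rho_{1/2}$,

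$$
N\nu_2\|\hat\Pi\|_*\le\sum_{i,t}\{\rho_{1/2}(Y_{i,t})-\rho_{1/2}(Y_{i,t}-\check q_{i,t})\}\le\langle\Psi,\check q\rangle\le(C+11)\sqrt n\,\|\hat\Pi\|_* .
$$

This is impossible if $C_1>C+11$. Therefore $\|\check q-q\|_F^2/N>w^2/9=1/(9\sqrt n)$. ∎
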